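# All-or-Nothing SCAD Selection in Single-Index Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variables in single-index quantile regression can be selected by adding a SCAD penalty to the average loss, with the local linear fits held fixed at a pilot estimate. We ask what this procedure returns when the penalty is too large. We assume bounded covariates, regularity conditions and a pilot whose error is small relative to the bandwidth. The dimension may exceed the sample size; when it grows, the search is confined to a fixed Euclidean ball. With probability tending to one, simultaneously for all penalties above an explicit level, every stationary point is either zero or has exactly the true support. If the nonzero coefficients exceed a multiple of the bandwidth, then above the noise level the global minimizer passes from the oracle fit to zero in a single jump, which we locate. Examples with one weak coefficient show that both conditions have the right order. We also determine when the difference convex algorithm returns zero. For a fixed model and a bandwidth of order $n^{-1/5}$, the critical tail index of the errors for BIC on this part of the path is $5/8$.

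**Keywords:** Single-index model, quantile regression, SCAD, stationary point, solution path.

**AMS Subject Classification:** 62G05, 62J07.

## §1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes a response through its conditional quantiles and requires no moments of the error. With many covariates, a single index is a convenient compromise between a linear and a fully nonparametric quantile function. The single-index quantile regression (SIQR) model is

$$Y=m_0(X^{\mathsf T}\beta_0)+\epsilon,\qquad \mathsf P(\epsilon<0\mid X)=\tau, \tag{1.1}$$

where $0<\tau<1$, the link $m_0$ is unknown, and $\beta_0\in R^p$ has unit length. Wu, Yu and Yu (2010) estimated $\beta_0$ by minimizing an average of local linear check losses. Kong and Xia (2012) studied the root-$n$ theory of an estimator of this kind.

For variable selection, Lu, Li and Hu (2015) fixed the local fits and kernel weights at the unpenalized estimate, added the SCAD penalty of Fan and Li (2001), and minimized over $\beta$ without a norm constraint. They stated oracle properties for one local minimizer when $p$ is fixed, $\lambda\to0$ and $\sqrt n\lambda\to\infty$. In ultra-high dimension, oracle properties of a local minimizer were obtained by Zhong, Zhu, Li and Cui (2016) for a linear working model and by Zhang, Lian and Yu (2020) for a spline criterion.

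More is known about the other solutions in parametric models. Zhang and Zhang (2012) studied the global minimizer for least squares, and Wang and He (2024) bounded the error of local solutions in linear quantile regression. Loh and Wainwright (2017) proved support recovery for all stationary points. They require a smooth loss whose restricted curvature dominates the concavity of the penalty, and nonzero coefficients larger than a multiple of $\lambda$. An upper bound on $\lambda$ is unavoidable there: with an orthonormal design, SCAD deletes the true variables one at a time as $\lambda$ grows.

The criterion of Lu, Li and Hu (2015) lies outside this theory. Their proof treats its limiting Hessian $2\Delta$ as positive definite, but $\Delta\beta_0=0$. The corresponding degeneracy in mean regression is known. Xia (2006) handled an eigenvalue of order $h^2$, where $h$ is the bandwidth. Wang, Xu and Zhu (2015), the closest work to ours, noted that a penalized criterion with fixed local fits has an asymptotically singular design. They proved selection consistency for a LASSO-type penalty that is small relative to the bandwidth. We know of no study of what the degeneracy does when the penalty is not small.

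In this paper we ask which variables the criterion loses first as $\lambda$ increases. Under the conditions below, it loses all of them at once. Above an explicit level of $\lambda$, and with no upper limit, every nonzero stationary point has the true support. This holds although the loss is nonsmooth, restricted strong convexity fails, and $p$ may grow exponentially. The usual signal condition is also reversed: a weaker signal requires a larger $\lambda$. An accurate pilot is assumed throughout, and penalties below the nonparametric noise level are not treated.

Section 2 describes the shape of the average loss. Section 3 gives the results on stationary points, global minimizers, the algorithm and BIC. Section 4 works out an example. The assumptions and proofs are in the Appendix.

## §2. The Average Loss with Fixed Local Fits

Let $(y_i,X_i)$, $i=1,\ldots,n$, be independent observations from (1.1). Their law, including $p$ and $\beta_0$, may depend on $n$. Put $\rho_\tau(v)=v\{\tau-I(v<0)\}$ and $X_{ij}=X_i-X_j$. Given a pilot $\widetilde\beta$, which may be computed from the same data, define

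$$K_{ij}=K(X_{ij}^{\mathsf T}\widetilde\beta/h),\qquad W_{ij}=K_{ij}\Big/\sum_{l=1}^nK_{lj}.$$

Let $(\widetilde a_j,\widetilde b_j)$ be any minimizer of $\sum_i\rho_\tau(y_i-a_j-b_jX_{ij}^{\mathsf T}\widetilde\beta)W_{ij}$. The average loss is the convex function

$$L(\beta)=\frac1n\sum_{j=1}^n\sum_{i=1}^n\rho_\tau(y_i-\widetilde a_j-\widetilde b_jX_{ij}^{\mathsf T}\beta)W_{ij}. \tag{2.1}$$

Write $A=\{k:\beta_{0,k}\ne0\}$, $s=|A|$ and $\gamma=\min_{k\in A}|\beta_{0,k}|$, so that $\gamma\sqrt s\le1$. Let $\delta$ be a deterministic bound with $\mathsf P(\|\widetilde\beta-\beta_0\|_1\le\delta)\to1$. The noise level is

$$\eta=h^2+\sqrt{\frac{\log(np)}{nh}}+\delta. \tag{2.2}$$

Assumptions A1–A4 in the Appendix are regularity conditions, and A5 is $\sqrt s\,\eta=o(h)$. For fixed $p$ and a root-$n$ consistent pilot, A5 holds if $h\to0$ and $nh^3/\log n\to\infty$. For bounded $s$ and $h\asymp n^{-1/5}$, it allows $\log p=o(n^{2/5})$ and $\delta=o(n^{-1/5})$.

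Let $U=X^{\mathsf T}\beta_0$, let $f(\cdot|X)$ be the conditional density of $\epsilon$, and set

$$\kappa=\mu_2\,\mathsf E\{f(0|X)m_0'(U)^2\},\qquad \mu_2=\int t^2K(t)\,\mathrm dt.$$

We write $\|\cdot\|$ for the Euclidean norm and always decompose a vector as $\beta=r\beta_0+z$ with $z\perp\beta_0$. We work in the ball $\mathcal B=\{\beta:\|\beta\|\le3\}$.

**Lemma 2.1** Under A1–A5 there is a constant $C$ such that, with probability tending to one,

$$\max_j\big\{|\widetilde a_j-m_0(X_j^{\mathsf T}\beta_0)|+h|\widetilde b_j-m_0'(X_j^{\mathsf T}\beta_0)|\big\}\le C\eta.$$

**Lemma 2.2** Under A1–A5 there are constants $c,C>0$ such that, with probability tending to one, the following hold for all $r\beta_0+z\in\mathcal B$.

(a) Every subgradient $g\in\partial L(r\beta_0+z)$ satisfies $\|g\|_\infty\le C(\eta+\|z\|_1)$.

(b) Every $g\in\partial L(r\beta_0)$ satisfies $|\beta_0^{\mathsf T}g-\kappa h^2(r-1)|\le Ch\eta$.

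(c) $L(r\beta_0+z)-L(r\beta_0)\ge c\|z\|^2-C\eta\|z\|_1$.

Thus $L$ has a nearly level valley that runs through both $\beta_0$ and the origin. Deleting the smallest coefficient of $\beta_0$ raises the loss by the order of $\gamma^2$, if $\gamma$ is well above the noise level. Deleting all the coefficients raises it by only about $\kappa h^2/2$.

Let $\mathcal O$ be the set of oracle fits, that is, the minimizers of $L$ subject to $\beta_{A^c}=0$. Let $D$ be the difference between $L(0)$ and the value of $L$ on $\mathcal O$.

**Lemma 2.3** Under A1–A5, with probability tending to one, $\mathcal O$ is nonempty, its members satisfy $\|z\|+h|r-1|\le C\sqrt s\,\eta$, and

$$|D-\kappa h^2/2|\le C(h\eta+s\eta^2)=o(h^2).$$

If $p$ is fixed, then in addition $L(\beta)\le L(0)$ implies $\|\beta\|<3$.

## §3. The All-or-Nothing Selection of SIQR

The SCAD penalty is given by $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t\ge0$, with $a>2$ fixed. After division by $n$, criterion (3.3) of Lu, Li and Hu (2015) is

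$$Q_\lambda(\beta)=L(\beta)+\sum_{k=1}^pp_\lambda(|\beta_k|). \tag{3.1}$$

A point of $\mathcal B$ is *stationary* if the directional derivative of $Q_\lambda$ toward every point of $\mathcal B$ is nonnegative. All local and global minimizers are stationary.

Minimization is over $\mathcal B$ throughout. For fixed $p$ this is no restriction. With or without the constraint, stationary points and the iterates (3.3) below satisfy $L(\beta)\le L(0)$, so they are interior to $\mathcal B$ by Lemma 2.3.

### 3.1 The SCAD Path

Define

$$\lambda_0=\frac{h^2}{\gamma^2}+\frac{\sqrt s\,\eta}{\gamma},\qquad \lambda^*=\Big\{\frac{2D}{(a+1)s}\Big\}^{1/2}. \tag{3.2}$$

When the nonzero coefficients are fixed, $\lambda_0$ has the order of $\eta$.

**Theorem 3.1 (All or nothing)** Under A1–A5 there is a constant $M$ such that the following holds with probability tending to one. For every $\lambda\ge M\lambda_0$, every stationary point $\beta$ of $Q_\lambda$ satisfies

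$$\beta=0\qquad\text{or}\qquad \operatorname{sign}(\beta)=\pm\operatorname{sign}(\beta_0).$$

Here the sign is taken coordinatewise, with $\operatorname{sign}(0)=0$. Hence any algorithm that stops at a nonzero stationary point has found the true model, whatever its starting value. Thresholding the pilot also finds $A$ if the level lies between $\delta$ and $\gamma-\delta$, but a larger level can give a wrong nonempty model. The criterion (3.1) cannot make that error in the stated range.

**Theorem 3.2 (Global minimizer)** Under A1–A5 there is a constant $M$ such that, if $\gamma\ge Mh$, the following holds with probability tending to one. For every $\lambda\ge Ms\eta$,

$$\arg\min Q_\lambda=\begin{cases}\mathcal O,&\lambda<\lambda^*,\\ \mathcal O\cup\{0\},&\lambda=\lambda^*,\\ \{0\},&\lambda>\lambda^*.\end{cases}$$

Moreover,

$$\lambda^*=h\sqrt{\frac{\kappa}{(a+1)s}}\,\{1+o_p(1)\}.$$

The first range is nonempty if $s^{3/2}\eta=o(h)$. In that case the last nonzero point of the path has support $A$, so selection needs no information criterion.

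For a fixed model, any sequence with $\lambda\to0$ and $\lambda/h\to\infty$ satisfies the conditions on $\lambda$ in Lu, Li and Hu (2015). The global minimizer of their criterion is nevertheless zero with probability tending to one. Their oracle statement therefore does not extend from a local minimizer to the global one.

The next theorem shows that the dependence on $\gamma$ in both results is real.

**Theorem 3.3 (Sharpness)** Assume A1–A5 with $s\ge2$ fixed. Let $A=S\cup\{k_0\}$, where $|\beta_{0,k_0}|=\gamma$ and the coefficients in $S$ are bounded away from zero. Each of the following holds with probability tending to one.

(a) If $\gamma\ge h$ and $\gamma\eta=o(h^2)$, then $Q_\lambda$ has a local minimizer with support $S$ for every $\lambda\in[Ch^2/\gamma,\ ch^2/\gamma^2]$, where $c,C>0$ are constants.

(b) If $\gamma+\eta=o(\lambda)$ and $\lambda=o(h)$, then every global minimizer of $Q_\lambda$ has support $S$.

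In (a) we have $\gamma\to0$ and $\lambda_0\sim h^2/\gamma^2$, so the level in Theorem 3.1 is sharp up to a constant in this regime. A sequence $\lambda$ as in (b) exists whenever $\gamma=o(h)$, so the order of the condition $\gamma\ge Mh$ cannot be lowered.

### 3.2 Algorithm and Choice of the Penalty

Following Wu and Liu (2009), Lu, Li and Hu (2015) use the difference convex algorithm (DCA). It starts at $\beta^{(0)}=\widetilde\beta$ and takes

$$\beta^{(t+1)}\in\arg\min_{\beta}\Big[L(\beta)+\lambda\|\beta\|_1-\sum_{k=1}^p\{\lambda-p'_\lambda(|\beta_k^{(t)}|)\}\operatorname{sign}(\beta^{(t)}_k)\beta_k\Big]. \tag{3.3}$$

**Theorem 3.4 (Algorithm)** Assume A1–A5 and fix $0<\theta<1$. There is a constant $M$ such that, with probability tending to one, the following hold for every $\lambda\ge M\lambda_0$.

(a) If $\lambda\le(1-\theta)\gamma/a$, then $\beta^{(t)}\in\mathcal O$ for all $t\ge1$.

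(b) If $\lambda\ge(1+\theta)\gamma/a$, then $\beta^{(t)}=0$ for all $t\ge2$.

Part (a) is a one-step property of the kind found by Zou and Li (2008) and Fan, Xue and Zou (2014). Part (b) comes from the valley of $L$. For a fixed model, the computed path collapses near the constant $\gamma/a$, whereas the global path collapses at order $h$. Between these values the algorithm selects correctly because it misses the global minimum.

For a global minimizer $\widehat\beta_\lambda$ with $d_\lambda$ nonzero coordinates, the tuning criterion of Lu, Li and Hu (2015) is

$$\mathrm{BIC}(\lambda)=\log\{nL(\widehat\beta_\lambda)\}+d_\lambda\frac{\log n}{n}.$$

**Theorem 3.5 (BIC)** Assume A1–A5, let the law of $(X,Y)$ be fixed, and let $h\asymp n^{-1/5}$. Let $\widehat\lambda$ minimize BIC over $\lambda\ge\lambda_1$, where $\eta=o(\lambda_1)$ and $\lambda_1=o(h)$.

(a) If $\mathsf E|\epsilon|^q<\infty$ for some $q>5/8$, then $\mathsf P(\widehat\beta_{\widehat\lambda}\in\mathcal O)\to1$.

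(b) If $\liminf_{t\to\infty}t^{5/8}\,\mathsf P(|\epsilon|>t)>0$, then $\mathsf P(\widehat\beta_{\widehat\lambda}=0)\to1$.

Taking the last nonzero point of the path is consistent in both cases.

## §4. An Example

We evaluate the thresholds for a bounded-design version of the simulation model of Lu, Li and Hu (2015). The values below are limits computed from the theorems; no simulation was run. Let

$$Y=2\exp\{-3(X^{\mathsf T}\beta_0)^2\}+\epsilon,\qquad \beta_0=(2/3,1/3,-2/3,0,\ldots,0)^{\mathsf T}.$$

Here $\tau=1/2$, and $\epsilon$ is Cauchy with scale $0.1$ and independent of $X$. Let $X=HV$, where $V$ has independent uniform coordinates on $[-1,1]$. The matrix $H$ is orthogonal, has first column $\beta_0$, and is the identity on coordinates $4,\ldots,p$.

Then $U=V_1$ and $\mathsf E(X|U)=U\beta_0$. For a unit vector $v\perp\beta_0$, the variable $v^{\mathsf T}X$ is independent of $U$ and has variance $1/3$ and a bounded fourth moment. The Paley–Zygmund inequality gives the last part of A1. With the Epanechnikov kernel, the rest of A1–A4 is immediate.

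Take $a=3.7$, and a bandwidth and pilot satisfying A5. Then

$$\kappa=\frac15\cdot\frac{10}\pi\cdot72\int_{-1}^1u^2e^{-6u^2}\,\mathrm du\approx2.74.$$

The limit of $\lambda^*/h$ is about $0.44$, and $\gamma/a\approx0.090$. Table 1 lists the three regimes. In all of them, no nonzero stationary point has a wrong support. For fixed $p$ and $h\asymp n^{-1/5}$, Theorem 3.5(a) shows that BIC is consistent despite the Cauchy errors.

Table 1  Limiting behavior in the example

| Penalty | Global minimizer | Output of DCA |
|---|---|---|
| $M\lambda_0\le\lambda<\lambda^*$ | oracle fit | oracle fit |
| $\lambda^*<\lambda\le0.089$ | zero | oracle fit |
| $\lambda\ge0.091$ | zero | zero |

## Appendix

In the following assumptions, the positive constants $c_0,C_0$ and all Lipschitz constants are independent of $n$. The $k$th coordinate of $X$ is $X^{(k)}$.

**A1** $\|X\|_\infty\le C_0$. The support of $U$ is a compact interval $\mathcal U$, on which its density $f_U$ is Lipschitz and lies in $[c_0,C_0]$. For all $u\in\mathcal U$, all real $t$ and all unit vectors $v\perp\beta_0$,
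$$\mathsf P(|v^{\mathsf T}X-t|\ge c_0\mid U=u)\ge c_0.$$

**A2** $K$ is a fixed symmetric Lipschitz density that vanishes outside $[-1,1]$, and $K(0)>0$.

**A3** $f(e|x)$ is bounded by $C_0$ and Lipschitz in $e$ uniformly in $x$, and $f(0|x)\ge c_0$. The functions $\bar f(u)=\mathsf E\{f(0|X)|U=u\}$ and $\mathsf E\{f(0|X)X^{(k)}|U=u\}$ are Lipschitz on $\mathcal U$, uniformly in $k$.

**A4** $|m_0'|$ and $|m_0''|$ are bounded by $C_0$ on $\mathcal U$, and $\mathsf E\,m_0'(U)^2\ge c_0$.

**A5** $h$ and $\delta$ are deterministic, $\mathsf P(\|\widetilde\beta-\beta_0\|_1\le\delta)\to1$, and $\sqrt s\,\eta=o(h)$.

The last part of A1 says that $X$ varies in every direction orthogonal to the index. A3 imposes no moment condition. A3 and A4 keep $\kappa$ bounded away from zero and infinity.

Below, $n$ is large, and $c,C$ are positive constants that may change from line to line. They never depend on $n$, $\lambda$ or $M$.

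**Preliminary bounds.** Put $\psi(e)=\tau-I(e<0)$, $U_i=X_i^{\mathsf T}\beta_0$, $U_{ij}=U_i-U_j$, $N_{ij}=I(|U_{ij}|\le2h)$ and $\sigma=\{\log(np)/(nh)\}^{1/2}$. For a function $\phi_{ij}$ of observations $i$ and $j$, write

$$\widehat{\mathsf E}_j\phi=\frac1{nh}\sum_i\phi_{ij},\qquad \mathsf E_j\phi=\frac1h\mathsf E(\phi_{ij}\mid X_j,y_j)\quad(i\ne j).$$

For any fixed $d$, each of the following bounds fails with probability at most $2(np)^{-d}$, if its constant is large enough.

(I) If $|\phi_{ij}|\le CN_{ij}$, then $|(\widehat{\mathsf E}_j-\mathsf E_j)\phi|\le C\sigma$.

(II) If $\phi_{ij}(0)=0$ and $|\phi_{ij}(t)-\phi_{ij}(t')|\le\Lambda N_{ij}|t-t'|$, then
$$\sup_{\|v\|_1\le R}\big|(\widehat{\mathsf E}_j-\mathsf E_j)\phi_{ij}(X_{ij}^{\mathsf T}v)\big|\le C\Lambda R\sigma.$$

To see this, condition on observation $j$. The term $i=j$ and the factor $(n-1)/n$ are negligible. Since $\mathsf E_jN\le C$ and $\sigma\to0$, (I) is Bernstein's inequality.

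For (II), let $Z$ be the supremum of the absolute centered sum. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and the maximal inequality for Rademacher sums give

$$\mathsf EZ\le C\Lambda R\,\mathsf E\max_k\Big|\sum_i\varsigma_iN_{ij}X^{(k)}_{ij}\Big|\le C\Lambda R\sqrt{nh\log(np)},$$

where the $\varsigma_i$ are random signs. The summands are bounded by $C\Lambda R$ and have variance at most $C\Lambda^2R^2h$. By the inequality of Bousquet (2002), $Z\le2\mathsf EZ+C\Lambda R(\sqrt{nhx}+x)$ with probability at least $1-e^{-x}$. Take $x=d\log(np)$. This use of contraction follows Belloni and Chernozhukov (2011).

We apply (I) and (II) only polynomially many times in $np$, so all applications hold together with probability tending to one. We work on that event and on $\{\|\widetilde\beta-\beta_0\|_1\le\delta\}$.

Call $j$ *interior* if $[U_j-h,U_j+h]\subset\mathcal U$. By Chebyshev's inequality we may also assume that at most $Cnh$ indices are not interior, that $n^{-1}\sum_jm_0'(U_j)^2\ge c_0/2$, and that $\mu_2n^{-1}\sum_j\bar f(U_j)m_0'(U_j)^2=\kappa+O(h)$.

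Let $K^0_{ij}=K(U_{ij}/h)$. Since $|X_{ij}^{\mathsf T}\widetilde\beta-U_{ij}|\le C\delta=o(h)$, we have $|K_{ij}-K_{ij}^0|\le C(\delta/h)N_{ij}$. At least half of each kernel window lies in $\mathcal U$. Hence (I) gives $c\le\widehat{\mathsf E}_jK_{ij}\le C$ for all $j$, and $\widehat{\mathsf E}_jK_{ij}=f_U(U_j)+O(\eta/h)$ for interior $j$. Consequently, for some $c_1\in(0,1)$,

$$c\,I(|U_{ij}|\le c_1h)\le nhW_{ij}\le CN_{ij}. \tag{5.1}$$

Let $t_{ij}=X_{ij}^{\mathsf T}\widetilde\beta/h$. If $\zeta_{ij}$ is any of $1$, $t_{ij}$, $U_{ij}/h$ and $X_{ij}^{(k)}$, then

$$|\widehat{\mathsf E}_j\{K_{ij}\psi(\epsilon_i)\zeta_{ij}\}|\le C\eta. \tag{5.2}$$

Indeed, the expectation is zero when $\widetilde\beta$ is replaced by any fixed vector. Apply (I) at $\beta_0$, and apply (II) to the increment with $\Lambda=C/h$ and $R=\delta$. For $\zeta_{ij}=t_{ij}$, use the fact that $tK(t)$ is Lipschitz.

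Finally, let $q_{ij}(r)=(r-1)m_0'(U_j)U_{ij}$. For all $r\in[-3,3]\cap n^{-1}\mathbb Z$ and $t\ge0$,

$$\widehat{\mathsf E}_j\{N_{ij}I(|\epsilon_i-q_{ij}(r)|\le t)\}\le C(t+\eta). \tag{5.3}$$

This follows from (I) for $t\in[0,1]\cap n^{-1}\mathbb Z$. It extends to other $t$ by monotonicity and $\widehat{\mathsf E}_jN\le C$.

**Proof of Lemma 2.1** Fix $j$ and write

$$\big(\widetilde a_j-m_0(U_j),\ h\{\widetilde b_j-m_0'(U_j)\}\big)=\varrho\,(\alpha_0,\alpha_1),\qquad \varrho\ge0,\quad\alpha_0^2+\alpha_1^2=1.$$

Put $d_i=\alpha_0+\alpha_1t_{ij}$. When $W_{ij}>0$, the fitted residual is $\epsilon_i+\xi_i-\varrho d_i$, where $|\xi_i|\le C_1\eta$ by Taylor's formula. By optimality there are subgradients $\psi_i$ of $\rho_\tau$ at these residuals with $\sum_iW_{ij}\psi_id_i=0$. So (5.2) gives

$$\sum_iW_{ij}\{\psi(\epsilon_i)-\psi_i\}d_i\le C\eta. \tag{5.4}$$

By (5.1) and (5.3) with $r=1$, the terms with $|\epsilon_i|\le C_1\eta$ sum to at least $-C\eta$. All other terms are nonnegative, because then $\psi(\epsilon_i)=\psi(\epsilon_i+\xi_i)$ and $\partial\rho_\tau$ is monotone.

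One of $[0,c_1]$ and $[-c_1,0]$ lies in $(\mathcal U-U_j)/h$. Consider its first and last thirds. The function $\alpha_0+\alpha_1t$ has at most one zero. By compactness of the unit circle, it has constant sign and modulus at least $2c_2$ on one of these two thirds, say $J$, where $c_2>0$ is a constant.

Suppose that $U_{ij}/h\in J$, that $\epsilon_i$ has this sign, and that $C_1\eta<|\epsilon_i|<c_2\varrho-C_1\eta$. Then $|d_i|\ge c_2$, and the residual and $\epsilon_i$ have opposite signs. The corresponding term of (5.4) is therefore at least $c/(nh)$.

By A3, $f(e|x)\ge c_0/2$ on a fixed interval $|e|\le c_3$. Applying (I) on a grid of mesh $1/n$ gives

$$\widehat{\mathsf E}_jI(U_{ij}/h\in J,\ t<\pm\epsilon_i<t')\ge c(t'-t)-C\eta,\qquad0\le t\le t'\le c_3.$$

Thus (5.4) implies $\min(c_2\varrho,c_3)\le C\eta$, and so $\varrho\le C\eta$. □

**Proof of Lemma 2.2** By Lemma 2.1, $\widetilde b_j=m_0'(U_j)+O(\eta/h)$, which is bounded. Every $g\in\partial L(r\beta_0+z)$ has the form

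$$g=-\frac1n\sum_j\widetilde b_j\,\frac{\widehat{\mathsf E}_j(K_{ij}\psi_{ij}X_{ij})}{\widehat{\mathsf E}_jK_{ij}}, \tag{5.5}$$

where $\psi_{ij}$ is a subgradient of $\rho_\tau$ at the residual in (2.1). Let $q_{ij}$ denote $q_{ij}(\cdot)$ at the grid point nearest to $r$. When $N_{ij}=1$, the residual equals $\epsilon_i-q_{ij}+O(\eta+\|z\|_1)$.

Let $\zeta_{ij}$ be $X_{ij}^{(k)}$ or $U_{ij}/h$. We approximate $\widehat{\mathsf E}_j(K_{ij}\psi_{ij}\zeta_{ij})$ in four steps.

1. Replace $\psi_{ij}$ by $\psi(\epsilon_i-q_{ij})$. By (5.3) the error is $O(\eta+\|z\|_1)$.
2. Replace this by $\psi(\epsilon_i-q_{ij})-\psi(\epsilon_i)$. By (5.2) the error is $O(\eta)$.
3. Replace $K_{ij}$ by $K^0_{ij}$. The last difference vanishes unless $|\epsilon_i|\le Ch$, so by (5.3) the error is $O\{(\delta/h)h\}=O(\eta)$.
4. Replace $\widehat{\mathsf E}_j$ by $\mathsf E_j$. By (I) the error is $O(\eta)$.

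Since $\mathsf E\{\psi(\epsilon-q)-\psi(\epsilon)|X\}=-qf(0|X)+O(q^2)$, we obtain

$$\widehat{\mathsf E}_j(K_{ij}\psi_{ij}\zeta_{ij})=-(r-1)m_0'(U_j)\,\mathsf E_j\{K^0_{ij}U_{ij}f(0|X_i)\zeta_{ij}\}+O(\eta+\|z\|_1).$$

The expectation on the right is $O(h)$ for every $j$. The indices that are not interior therefore contribute $O(h^2)$ to its average.

For interior $j$ and $\zeta_{ij}=X_{ij}^{(k)}$, the expectation equals $h\int tK(t)\varphi(U_j+ht)\,\mathrm dt$, where

$$\varphi(u)=f_U(u)\big[\mathsf E\{f(0|X)X^{(k)}|U=u\}-\bar f(u)X_j^{(k)}\big].$$

This is $O(h^2)$, because $\varphi$ is Lipschitz and $K$ is symmetric. Substitution in (5.5) proves (a).

For interior $j$ and $\zeta_{ij}=U_{ij}/h$, the expectation equals $h\mu_2f_U(U_j)\bar f(U_j)+O(h^2)$. At $z=0$, (5.5) then gives

$$\beta_0^{\mathsf T}g=h^2(r-1)\frac{\mu_2}n\sum_j\bar f(U_j)m_0'(U_j)^2+O(h\eta),$$

which proves (b).

For (c), let $e_{ij}=y_i-\widetilde a_j-r\widetilde b_jU_{ij}$ and $\Gamma(e,t)=\rho_\tau(e-t)-\rho_\tau(e)+t\psi(e)\ge0$. By (a) at $r\beta_0$,

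$$L(r\beta_0+z)-L(r\beta_0)\ge\frac1n\sum_{j,i}W_{ij}\Gamma(e_{ij},\widetilde b_jX_{ij}^{\mathsf T}z)-C\eta\|z\|_1. \tag{5.6}$$

If $\|z\|_1<\eta$ or $\|z\|_1>n$, then $\|z\|^2\le9\eta\|z\|_1$ and (c) follows. Suppose therefore that $\eta\le\|z\|_1\le n$.

Let $T(e,t)$ be the distance from $e$ to the complement of the open interval with endpoints $0$ and $t$. It is 1-Lipschitz in each argument, and $T(e,0)=0$. Also $T\le\Gamma$, since $\Gamma(e,t)=|t|-|e|$ for $e$ in that interval.

We can write $e_{ij}=y_i-m_0(U_j)-\alpha-\alpha'U_{ij}$ with $|\alpha|\le h$ and $|\alpha'|\le C$. Rounding $\alpha$ and $\alpha'$ toward zero in $n^{-1}\mathbb Z$ changes $T$ by $O(1/n)=O(\eta^2)$. For each such grid pair, apply (II) to

$$\phi_{ij}(t)=I(|U_{ij}|\le c_1h)\,T(y_i-m_0(U_j)-\alpha-\alpha'U_{ij},\,t)$$

with all radii $R=2^l\eta\le n^2$, $l\ge0$.

Given $X_i$ and observation $j$, with $|U_{ij}|\le c_1h$, the first argument of $T$ is $\epsilon_i$ shifted by $O(h)$. Its density is bounded below on a fixed neighborhood of zero, so the conditional mean of $T$ is at least $c\min(t^2,1)$. By A1, $\mathsf E_j\phi_{ij}(X_{ij}^{\mathsf T}v)\ge c\|v\|^2$ for all $v\perp\beta_0$ with $\|v\|\le C$. Taking $v=\widetilde b_jz$ and using (5.1), we get

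$$\sum_iW_{ij}\Gamma(e_{ij},\widetilde b_jX_{ij}^{\mathsf T}z)\ge c\,\widetilde b_j^2\|z\|^2-C\eta\|z\|_1.$$

Since $n^{-1}\sum_j\widetilde b_j^2\ge c$, (5.6) proves (c). □

From now on we work on the event of Lemmas 2.1 and 2.2. Integrating Lemma 2.2(b) gives, for $r,r'\in[-3,3]$,

$$\Big|L(r\beta_0)-L(r'\beta_0)-\frac{\kappa h^2}2\{(r-1)^2-(r'-1)^2\}\Big|\le Ch\eta|r-r'|. \tag{5.7}$$

In particular,

$$|L(r\beta_0)-L(0)|\le Ch^2|r|. \tag{5.8}$$

**Proof of Lemma 2.3** If $\beta\in\mathcal B$ is supported on $A$, so is $z$. Put $w=\|z\|+h|r-1|$. Lemma 2.2(c) and (5.7) give

$$L(\beta)-L(\beta_0)\ge cw^2-C\sqrt s\,\eta w\ge-Cs\eta^2.$$

Hence $L(\beta)\le L(\beta_0)$ forces $w\le C\sqrt s\,\eta=o(h)$. The closed convex set $\{\beta:\beta_{A^c}=0,\ L(\beta)\le L(\beta_0)\}$ contains $\beta_0$ and does not meet the boundary of $\mathcal B$, so it lies inside $\mathcal B$. This proves the claims about $\mathcal O$. The bound on $D$ follows from the last display and (5.7).

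If $p$ is fixed and $\|\beta\|=3$, then

$$L(\beta)-L(0)\ge c\|z\|^2+\kappa h^2(r^2-2r)/2-o(h^2).$$

This is positive, because either $\|z\|\ge1$ or $r^2\ge8$. By convexity, $L>L(0)$ outside $\mathcal B$ as well. □

For weights $\omega_k\in[0,\lambda]$, put $F(v)=L(v)+\sum_k\omega_k|v_k|$. Consider the condition

$$\text{for each }k\notin A,\quad\omega_k=\lambda\ \text{ or }\ |\beta_k|>\lambda. \tag{5.9}$$

If $\beta$ is stationary and $\omega_k=p_\lambda'(|\beta_k|)$, then (5.9) holds. Moreover, $\beta$ then minimizes $F$ on $\mathcal B$, because $F$ is convex and has the same directional derivatives at $\beta$ as $Q_\lambda$.

**Lemma 5.1 (Weighted LASSO)** There are constants $M_0,c_4>0$ with the following property. If $\lambda\ge M_0\eta$ and $\beta\in\mathcal B$ satisfies (5.9), then

$$F(\beta)\ge L(r\beta_0)+\sum_{k\in A}\omega_k|\beta_k|+c\|z\|^2+c\lambda\|z_{A^c}\|_1-Cs\eta^2. \tag{5.10}$$

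If in addition $\beta$ minimizes $F$ on $\mathcal B$, the following hold.

(a) If all the weights equal $\lambda$, then $\beta=0$.

(b) If $\|z\|_1\le c_4\lambda$, then $\beta_k=0$ whenever $\omega_k=\lambda$.

(c) If $s\eta+\sqrt s\|\omega_A\|\le\lambda/M_0$, then $\beta_{A^c}=0$. If also $\omega_A=0$, then $\beta\in\mathcal O$.

**Proof** For $k\notin A$ we have $z_k=\beta_k$, so (5.9) gives $\lambda|z_k|\le\omega_k|z_k|+z_k^2$. We may assume that the constant $c$ in Lemma 2.2(c) is at most one. Then

$$c\|z\|^2+\sum_{k\notin A}\omega_k|z_k|\ge\frac c2\big(\|z\|^2+\lambda\|z_{A^c}\|_1\big).$$

Since $\|z_A\|_1\le\sqrt s\|z\|$, for large $M_0$ we also have

$$C\eta\|z\|_1\le\frac c4\big(\|z\|^2+\lambda\|z_{A^c}\|_1\big)+C's\eta^2.$$

These two bounds and Lemma 2.2(c) prove (5.10).

By convexity and Lemma 2.2(a) at the origin, $L(v)-L(0)\ge-C\eta\|v\|_1$ for all $v$. This gives (a).

For (b), suppose that $\beta_k\ne0$ and $\omega_k=\lambda$. Moving $\beta_k$ toward zero keeps the point in $\mathcal B$. The derivative of $F$ in this direction is at most $C(\eta+\|z\|_1)-\lambda<0$, a contradiction.

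For (c), the inequality $F(\beta)\le F(r\beta_0)$ and (5.10) give

$$c\|z\|^2+c\lambda\|z_{A^c}\|_1\le Cs\eta^2+\sum_{k\in A}\omega_k(|r\beta_{0,k}|-|\beta_k|). \tag{5.11}$$

The last sum is at most $\|\omega_A\|\|z\|$. With $\nu=\sqrt s\,\eta+\|\omega_A\|$, it follows that $\|z\|\le C\nu$ and $\lambda\|z_{A^c}\|_1\le C\nu^2$. Hence

$$\|z\|_1\le C(\sqrt s\,\nu+\nu^2/\lambda)\le C\lambda/M_0.$$

For large $M_0$ this is below $\min(c_4,1)\lambda$. By (5.9) all weights outside $A$ equal $\lambda$, and (b) gives $\beta_{A^c}=0$. If $\omega_A=0$, then $F=L$ on vectors supported on $A$. Since $\mathcal O\subset\mathcal B$, we conclude that $\beta\in\mathcal O$. □

**Proof of Theorem 3.1** The condition $\lambda\ge M\lambda_0$ and the bound $\gamma\sqrt s\le1$ give

$$h^2\le\gamma^2\lambda/M,\qquad\sqrt s\,\eta\le\gamma\lambda/M,\qquad s\eta\le\lambda/M. \tag{5.12}$$

Let $\beta\ne0$ be stationary and put $\omega_k=p'_\lambda(|\beta_k|)$. By Lemma 5.1(a), some coordinate exceeds $\lambda$ in modulus, so $\|\beta\|>\lambda$. We now compare $\beta$ with the origin. From $F(\beta)\le L(0)$, (5.8), (5.10) and (5.12),

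$$\|z\|^2+\sum_{k\in A}\omega_k|\beta_k|\le C(h^2|r|+s\eta^2)\le\frac CM\gamma^2\lambda\|\beta\|. \tag{5.13}$$

For large $M$ this gives $\|z\|\le\gamma\|\beta\|/4$, and hence $|r|\ge3\|\beta\|/4$. For every $k\in A$, the coordinate $\beta_k$ therefore has the sign of $r\beta_{0,k}$, and $|\beta_k|\ge\gamma\|\beta\|/2$.

Inserting this in (5.13) gives $\|\omega_A\|\le\|\omega_A\|_1\le C\gamma\lambda/M$. Thus $s\eta+\sqrt s\|\omega_A\|\le C\lambda/M$, and Lemma 5.1(c) yields $\beta_{A^c}=0$. □

**Proof of Theorem 3.2** Write $\Pi(\beta)=\sum_kp_\lambda(|\beta_k|)$. Since $p_\lambda(t)\ge\lambda\min(t,\lambda)$, we have $\lambda\|z_{A^c}\|_1\le\Pi(\beta)+\|z\|^2$. When $\lambda/\eta$ is large, Lemma 2.2(c) therefore gives

$$Q_\lambda(\beta)\ge L(r\beta_0)+c\,\Theta-Cs\eta^2,\qquad\Theta=\|z\|^2+\Pi(\beta), \tag{5.14}$$

for all $\beta\in\mathcal B$.

Let $\beta\ne0$ be a global minimizer. By Lemma 5.1(a), $\Theta\ge\lambda^2$, so for large $M$ the last term of (5.14) is absorbed by $c\,\Theta/2$. Comparing $\beta$ with the origin and using (5.8), we obtain

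$$\lambda^2\le\Theta\le Ch^2|r|. \tag{5.15}$$

In particular, $r\ne0$ and $\|z\|+\lambda\le Ch$.

We claim that $|r|\ge c$. We may suppose that $|r|\le1/2$. Then (5.7) and $L(r\beta_0)\le Q_\lambda(\beta)\le Q_\lambda(\beta_0)$ give

$$ch^2\le L(r\beta_0)-L(\beta_0)\le s(a+1)\lambda^2/2,$$

so $\sqrt s\,\lambda\ge ch$. For each $k\in A$, one of $|z_k|$ and $|\beta_k|$ is at least $|r|\gamma/2$. Hence

$$\Theta\ge\frac s4\min(r^2\gamma^2,\lambda^2).$$

If $|r|\gamma<\lambda$, the geometric mean of this bound and $\Theta\ge\lambda^2$ gives $\Theta\ge\sqrt s\,|r|\gamma\lambda/2\ge cMh^2|r|$. This contradicts (5.15) for large $M$. So $\Theta\ge s\lambda^2/4\ge ch^2$, and (5.15) proves the claim.

For large $M$ it follows that $|\beta_k|\ge c\gamma-Ch>a\lambda$ for all $k\in A$. Thus $\omega_A=0$, and $\beta\in\mathcal O$ by Lemma 5.1(c). Its criterion value is

$$L(0)-D+s(a+1)\lambda^2/2.$$

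Every member of $\mathcal O$ has at most this value, whatever $\lambda$ is. Comparison with $Q_\lambda(0)=L(0)$ gives the three cases. The expansion of $\lambda^*$ follows from Lemma 2.3. □

**Proof of Theorem 3.3** (a) Since $\eta\ge h^2$, the hypotheses imply $\gamma\to0$ and $\eta=o(h^2/\gamma)$. Let $\bar\beta_0$ be $\beta_0$ with coordinate $k_0$ set to zero, and let $0<t\le1$. On the segment from $t\beta_0$ to $t\bar\beta_0$ we have $\|z\|_1\le2t\gamma$. By (5.7) and Lemma 2.2(a),

$$L(t\bar\beta_0)-L(0)\le-\kappa h^2t/4+C(\eta+t\gamma)t\gamma.$$

When $t$ is a small fixed multiple of $h^2/\gamma^2$, the right side is at most $-ch^4/\gamma^2$.

Let $\beta$ minimize $L$ over the vectors of $\mathcal B$ supported on $S$. Lemma 2.2(c) and (5.8) give $L(\beta)-L(0)\ge c\|z\|^2-C\eta^2-Ch^2|r|$. Hence

$$\|z\|^2+h^4/\gamma^2\le Ch^2|r|.$$

Since $\beta_{k_0}=0$, we also have $|r|\gamma\le\|z\|$. Therefore $\|z\|_1\le Ch^2/\gamma$ and $|r|\ge ch^2/\gamma^2$. It follows that $|\beta_k|\ge ch^2/\gamma^2$ for all $k\in S$.

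For $\lambda$ in the stated interval, with suitable constants, the penalty on $S$ is constant near $\beta$. By Lemma 2.2(a), all subgradients of $L$ at points of $\mathcal B$ near $\beta$ have sup norm below $\lambda$. Let $v\in\mathcal B$ be near $\beta$, and let $\bar v$ be $v$ with its coordinates outside $S$ set to zero. Then $Q_\lambda(v)\ge Q_\lambda(\bar v)\ge Q_\lambda(\beta)$, as required.

(b) Let $\beta$ be a global minimizer and put $\omega_k=p_\lambda'(|\beta_k|)$. From $Q_\lambda(\beta)\le Q_\lambda(\beta_0)$, (5.7) and (5.14), we get $\|z\|+h|r-1|\le C\lambda=o(h)$. Thus $\beta_k\ne0$ and $\omega_k=0$ for $k\in S$.

The right side of (5.11) is now at most $C(\eta^2+\lambda\gamma)=o(\lambda^2)$, so $\|z\|_1=o(\lambda)$. For $k\notin S$ we have $|\beta_k|\le3\gamma+\|z\|<\lambda$, and Lemma 5.1(b) gives $\beta_k=0$. □

**Proof of Theorem 3.4** Constants may now depend on $\theta$. Let $G$ be the objective in (3.3), and define $F$ with the weights $\omega_k=p_\lambda'(|\beta_k^{(t)}|)$. Then $G\ge F$, with equality at $\beta$ if $\beta_k\beta_k^{(t)}\ge0$ for all $k$. By (5.12), $\delta\le\lambda/M$.

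(a) Call a vector *good* if its coordinates in $A$ exceed $a\lambda$ in modulus and have the signs of $\beta_0$, while its other coordinates are at most $\lambda$ in modulus. For large $M$ the pilot is good. So is every member of $\mathcal O$, because Lemma 2.3 gives $r=1+o(1)$ and $\|z\|\le C\gamma/M$.

If $\beta^{(t)}$ is good, then $\omega_A=0$ and all other weights equal $\lambda$. By Lemma 5.1(c), the minimizers of $F$ are exactly the members of $\mathcal O$. Since $G\ge F$ with equality on $\mathcal O$, the same is true of $G$. Induction on $t$ proves (a).

(b) Choose $k_0$ with $|\beta_{0,k_0}|=\gamma$. Then $|\widetilde\beta_{k_0}|\le a\lambda/(1+\theta)+\lambda/M$. At the first step, therefore, $\omega_{k_0}\ge c\lambda$ and all weights outside $A$ equal $\lambda$.

For $\beta=\beta^{(1)}$ we have $F(\beta)\le G(\beta)\le G(0)=L(0)$, and also $|r|\gamma\le|\beta_{k_0}|+\|z\|$. By (5.8), (5.10) and (5.12),

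$$\|z\|^2+\lambda|\beta_{k_0}|\le\frac{C\gamma\lambda}M(|\beta_{k_0}|+\|z\|)+C\Big(\frac{\gamma\lambda}M\Big)^2.$$

For large $M$ this gives $|\beta_{k_0}|+\|z\|\le C\gamma\lambda/M$, and so $\|\beta^{(1)}\|\le C\lambda/M<\lambda$. The next objective is $L(\beta)+\lambda\|\beta\|_1$. By Lemma 5.1(a), $\beta^{(2)}=0$, and the same argument applies to all later steps. □

**Proof of Theorem 3.5** By Theorem 3.2, the fits for $\lambda\ge\lambda_1$ are oracle fits and zero, and both occur. The BIC of zero minus the BIC of an oracle fit is

$$-\log\{1-D/L(0)\}-s\frac{\log n}n,\qquad D\asymp n^{-2/5}. \tag{5.16}$$

Let $\bar e=n^{-1}\sum_i|\epsilon_i|$, which is bounded away from zero with probability tending to one. Since $K_{ij}=K_{ji}$ and $\sum_lK_{lj}\asymp nh$ uniformly in $j$, we have $\sum_jW_{ij}\asymp1$ uniformly in $i$. Also $y_i-\widetilde a_j=\epsilon_i+O(h)$ when $W_{ij}>0$. Hence $L(0)\asymp\bar e$.

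It follows that, with probability tending to one, (5.16) is positive if $\bar e\,n^{-3/5}\log n\to0$ in probability. It is negative if this quantity tends to infinity in probability.

In (a) we may take $q<1$. Then $(n\bar e)^q\le\sum_i|\epsilon_i|^q=O_p(n)$, so $\bar e=O_p(n^{1/q-1})$ with $1/q-1<3/5$.

In (b), for each fixed $x>0$,

$$n\,\mathsf P(|\epsilon|>xn^{8/5}/\log n)\ge c\,x^{-5/8}(\log n)^{5/8}\to\infty.$$

Since $\bar e\ge n^{-1}\max_i|\epsilon_i|$, we have $\bar e\,n^{-3/5}\log n\to\infty$ in probability. □
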